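\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\R{\mathbb R}
\def\a{\alpha}
\def\g{\gamma}
\def\l{\lambda}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\hf{\hfill{$\Box$}\medskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\begin{center}\Large{\bf Critical Escape Rates in the Linear Programming Approach to Infinite-Horizon Control of Linear Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} On an unbounded state space, the Abel and Ces\`aro limits of optimal values with free initial state are known to equal the value of a linear program when the optimal processes stay in one bounded set. We study how fast this set may grow with the horizon $S$. We consider discrete-time linear systems on $\R^m$ with a nonsingular matrix, a compact convex control set containing the origin, and a bounded uniformly continuous cost. Growth $o(S)$ preserves the equality for all such systems if $m=1$, and growth $o(\sqrt S)$ does if $m=2$. Both orders are sharp. For $m\ge3$, no rate tending to infinity works for all systems. We also find the critical order for individual systems in two classes. For a controllable system with the origin interior to the control set and an eigenvalue on the unit circle it is $S^k$, where $k$ is the size of the smallest Jordan block on that circle. When the matrix is the identity, it is given by an explicit equation involving the shape of the set of velocities.

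\section{Introduction}

We study the control system
\begin{equation}\label{sys}
y(t+1)=Ay(t)+Bu(t),\qquad y(t)\in\R^m,\quad u(t)\in U,\quad t=0,1,\dots
\end{equation}
Throughout, $A$ is nonsingular and $U\subset\R^n$ is a compact convex set containing the origin. Unless stated otherwise, the cost $g$ is bounded and uniformly continuous on $G:=\R^m\times U$. The discounted and averaged optimal values from the initial state $y_0$ are
$$
V_\a(y_0):=\inf_{u(\cdot)}(1-\a)\sum_{t=0}^\infty\a^tg(y(t),u(t)),\qquad
V(S,y_0):=\inf_{u(\cdot)}\frac1S\sum_{t=0}^{S-1}g(y(t),u(t)).
$$
Let $W$ be the set of probability measures $\g$ on $G$ under which $y$ and $Ay+Bu$ have the same distribution. The {\em linear programming approach} rests on the formula
\begin{equation}\label{LP}
\lim_{\a\to1^-}\inf_yV_\a(y)=\lim_{S\to\infty}\inf_yV(S,y)=g^*,\qquad g^*:=\inf_{\g\in W}\int_Gg\,d\g .
\end{equation}

For a compact state constraint, this formula is proved in \cite{GPS}. Shvartsman \cite[Theorem 5.4]{Sh} extended it by one-point compactification to unbounded constraints, for bounded continuous costs and a class of nonlinear systems that includes \eqref{sys}. His assumption (A1) is that the optimal processes of both problems, with free initial state, exist and lie in a bounded set independent of $\a$ and $S$.

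Some assumption is necessary: without compactness, optimal time averages and optimal space averages can differ \cite{JMU}. Related work uses conditions that prevent escape to infinity, such as strictly unbounded costs \cite{Yu} or a condition making the Aubry set compact \cite{IS}. For geodesic flows in negative curvature and uniformly continuous potentials, complete escape of mass is the only obstruction to the existence of an optimal invariant measure \cite{RV}. We know of no earlier result that determines how fast optimal processes may escape before \eqref{LP} fails.

To measure how far (A1) can be weakened, we replace its bounded set by a ball of radius $\rho(S)\to\infty$. Call $\rho$ {\em safe} for a system if \eqref{LP} holds for every cost that has asymptotically optimal processes of length $S$ in these balls. Such processes may carry all their mass to infinity. We prove the following.

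\begin{itemize}
\item Every $\rho=o(S)$ is safe for all systems with $m=1$, and every $\rho=o(\sqrt S)$ is safe for all systems with $m=2$. These statements fail for $cS$ and $c\sqrt S$, respectively, however small $c>0$ is. If $m\ge3$, every $\rho$ fails for some system with $A$ orthogonal and $B=I$ (Theorem \ref{Th-dim}).
\item Let $(A,B)$ be controllable, let $0\in{\rm int}\,U$, and let $A$ have an eigenvalue of modulus one. Then $\rho$ is safe exactly when $\liminf\rho(S)/S^k=0$, where $k$ is the size of the {\em smallest} Jordan block with such an eigenvalue (Theorem \ref{Th-contr}).
\item For $A=I$, the critical order is determined by the shape of $BU$ near its smallest face containing the origin (Theorem \ref{Th-int}). Every power $S^\beta$ with $0<\beta\le1/2$ occurs in $\R^3$, and so does $\log S$.
\end{itemize}

The counterexamples have Lipschitz costs and, except in Theorem \ref{Th-int}(b), exactly optimal processes. For each $\rho$ we also give a counterexample in $\R^4$ in which all optimal processes of both problems obey the growth bound (Proposition \ref{P-4}).

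The orders $S$ and $\sqrt S$ recall the recurrence criteria for stationary random walks \cite{Conze,Schmidt}, where the natural scale in $\R^m$ is $S^{1/m}$. Our results show that this analogy ends at $m=3$.

Section \ref{S-pre} contains the definitions, and Section \ref{S-close} develops approximation by periodic processes. Sections \ref{S-contr} and \ref{S-int} treat controllable systems and the case $A=I$. Section \ref{S-dim} uses them to obtain the results for each dimension.

\section{Safe Rates and Preliminaries}\label{S-pre}

A {\em process} $P$ of length $S$ consists of states $y(0),\dots,y(S)$ and controls $u(0),\dots,u(S-1)$ satisfying \eqref{sys}. Its {\em radius} is $\max_t|y(t)|$, and its mean cost is $J(P):=\frac1S\sum_{t<S}g(y(t),u(t))$. A {\em block} of $P$ is its restriction to an interval of times. Put $v(S):=\inf_yV(S,y)$. The letter $C$ denotes constants independent of $S$.

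A {\em rate} is a positive function $\rho(S)$ tending to infinity. The following assumption is implied by (A1) for every rate.

\medskip
(A$_\rho$) {\em For all large $S$ there are processes $P_S$ of length $S$ and radius at most $\rho(S)$ such that $J(P_S)-v(S)\to0$.}
\medskip

The rate is {\em safe} for a given system if (A$_\rho$) implies \eqref{LP} for every bounded uniformly continuous $g$, and {\em unsafe} otherwise. It is {\em strongly unsafe} if there is a bounded Lipschitz $g\ge0$ with $g^*>0$ which, for every large $S$, vanishes along a process of length $S$ and radius at most $\rho(S)$. These processes are exactly optimal, and \eqref{LP} fails.

The next two facts are standard.

\begin{Lemma}\label{L-lim}
Both limits in \eqref{LP} exist and have a common value $v^*\le g^*$.
\end{Lemma}

{\bf Proof.} The sequence $Sv(S)$ is superadditive, so $v(S)$ has a limit $v^*$. The discounted cost of a process equals $(1-\a)^2\sum_{S\ge1}S\a^{S-1}J_S$, where $J_S\ge v(S)$ is the mean cost of its first $S$ steps. Hence $\liminf_{\a\to1^-}\inf_yV_\a(y)\ge v^*$.

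Now extend a process $P$ of length $S$ by zero control, and average the discounted costs of its tails starting at $0,\dots,S-1$. The result differs from $J(P)$ by at most $2\sup|g|/(S(1-\a))$. Letting $S\to\infty$ gives $\inf_yV_\a(y)\le v^*$. The inequality $v^*\le g^*$ for bounded continuous $g$ is \cite[Proposition 5.2]{Sh}. \hf

Under (A$_\rho$) we have $J(P_S)\to v^*$. To prove safety, it therefore suffices to show that $\liminf J(P_S)\ge g^*$ along one sequence of horizons.

For a function $\ph$ on $\R^m$, write $\Delta\ph(y,u):=\ph(Ay+Bu)-\ph(y)$.

\begin{Lemma}\label{L-cob}
If $\g\in W$, $\ph$ is continuous and $\Delta\ph$ is bounded $\g$-almost everywhere, then $\int\Delta\ph\,d\g=0$.
\end{Lemma}

{\bf Proof.} The identity holds for the truncations $\ph_N$ of $\ph$ at $\pm N$, and $|\Delta\ph_N|\le|\Delta\ph|$. Apply dominated convergence. \hf

\section{Closing of Processes}\label{S-close}

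The occupational measure of a periodic process belongs to $W$, so its mean cost is at least $g^*$. Comparison with periodic orbits is a classical device; see \cite{RV} for a noncompact instance. We need a version that allows several orbits and inserted steps.

Write a finite family of periodic processes as $(\tilde y(\tau),\tilde u(\tau))$, $\tau\in T$, where $T$ is a disjoint union of finite cyclic groups. A process of length $S$ is {\em $\ve$-periodic} if there are such a family with $|T|\le(1+\ve)S$ and an injection $\sigma$ of a subset of $\{0,\dots,S-1\}$ into $T$ such that
\begin{equation}\label{good}
\sigma(t+1)=\sigma(t)+1,\qquad |y(t)-\tilde y(\sigma(t))|+|u(t)-\tilde u(\sigma(t))|\le\ve
\end{equation}
for at least $(1-\ve)S$ values of $t$. A sequence of processes with lengths tending to infinity is {\em closable} if its members are $\ve$-periodic with $\ve\to0$. We omit the index of such sequences.

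The following observation will be called the {\em block principle}. Suppose that each process has disjoint blocks covering all but $o(S)$ steps, and that every choice of one such block from each process gives a closable sequence. Then the original sequence is closable. Indeed, choosing the worst blocks gives a common $\ve\to0$, and we take the union of the periodic families.

Decompose $y=y^0+y^-+y^+$ along the spectral subspaces of $A$ for $|\l|=1$, $|\l|<1$ and $|\l|>1$. The pair $(y^0(\cdot),u(\cdot))$ is the {\em neutral part} of a process. It is a process of the {\em neutral subsystem}, obtained by projecting \eqref{sys} onto the first subspace. If that subspace is zero, the neutral parts are always closable: repeat the control periodically.

\begin{Lemma}\label{L-lift}
If a sequence of processes $P$ has radii bounded by a power of the length $S$ and closable neutral parts, then $\liminf J(P)\ge g^*$.
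\end{Lemma}

{\bf Proof.} Complete the periodic neutral processes to periodic processes of \eqref{sys} by
$$
\tilde y^-(\tau)=\sum_{j\ge0}A^j(B\tilde u(\tau-1-j))^-,\qquad
\tilde y^+(\tau)=-\sum_{j\ge0}A^{-j-1}(B\tilde u(\tau+j))^+ .
$$
These components are uniformly bounded. If $R$ is the radius of $P$, then for some $\theta\in(0,1)$,
\begin{equation}\label{hyp}
|y^-(t)|\le C(1+R\theta^t),\qquad |y^+(t)|\le C(1+R\theta^{S-t}).
\end{equation}
Thus $y^\pm(t)$ are uniformly bounded outside a set of $O(\log S)$ times.

Fix $M$. For all but $o(S)$ values of $t$, the times $t-M,\dots,t+M$ avoid this set and satisfy \eqref{good}. Compare the stable components forward from $t-M$ and the unstable ones backward from $t+M$. This gives $|y(t)-\tilde y(\sigma(t))|\le C(\theta^M+\ve)$, with $C$ independent of $M$. The sum of the costs over $T$ is at least $|T|g^*$, the map $\sigma$ is injective, and $|T|=S+o(S)$. Since $g$ is bounded and uniformly continuous, the claim follows by letting $S\to\infty$ and then $M\to\infty$. \hf

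\begin{Lemma}\label{L-close}
Fix a subspace $X$ on which $A$ is the identity, a nonempty compact set $U'\subset U$, and $\eta>0$. Consider processes of lengths $L\to\infty$ and radii $R$, where either $R=o(L)$ or $X=\{0\}$. Suppose that for each process there is a point $y_*$ such that

{\rm (a)} the map $h(u):=(A-I)y_*+Bu$ satisfies $\{x\in X:|x|\le\eta\}\subset h(U')\subset X$;

{\rm (b)} the states are within $\delta$ of $y_*+X$ and the controls are within $\delta$ of $U'$, where $\delta\to0$.

Then the sequence is closable.
\end{Lemma}

{\bf Proof.} We may take $\delta>0$. Let $y'(t)\in y_*+X$ and $u'(t)\in U'$ be nearest points to $y(t)$ and $u(t)$. On $(y_*+X)\times U'$ the dynamics is $y\mapsto y+h(u)$. Hence $y'(t+1)-y'(t)-h(u'(t))$ lies in $X$ and has norm at most $C\delta$.

Cut time into intervals of $M=\lceil\delta^{-1/2}\rceil$ steps, the last possibly shorter. On each interval, start from the current point $y'$ and apply the controls $u'$. The deviation from $y'$ is at most $CM\delta\to0$. By (a), one extra step at the end of the interval removes it exactly.

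Finally, return from $y'(L)$ to $y'(0)$. This takes at most $2R/\eta+1$ steps, and none if $X=\{0\}$. We have built a periodic process with $o(L)$ inserted steps whose remaining steps are uniformly close to the original ones. \hf

\section{The Case when the System is Controllable}\label{S-contr}

Choose complex Jordan coordinates $z_{ij}$, where $i$ labels the Jordan blocks, so that
$$
z_{ij}(Ay)=\l_iz_{ij}(y)+z_{i,j-1}(y),\qquad z_{i0}:=0.
$$
For real $\l_i$ we take real functionals. For every integer $s$,
\begin{equation}\label{jordan}
z_{ij}(A^sy)=\sum_{r=0}^{j-1}\binom sr\l_i^{s-r}z_{i,j-r}(y).
\end{equation}
Put $b_i:=z_{i1}B$. By the Hautus test, $(A,B)$ is controllable exactly when the rows $b_i$ belonging to each eigenvalue are linearly independent.

In the next two lemmas all $|\l_i|$ equal one, and $\|y\|_N:=\max_{i,j}|z_{ij}(y)|/N^j$. The first is a quantitative form of controllability with bounded inputs (cf.\ \cite{Sontag,Ov}). The second is an interpolation estimate of Landau--Kolmogorov type.

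\begin{Lemma}\label{L-steer}
Let $(A,B)$ be controllable and $0\in{\rm int}\,U$. There is $c>0$ such that, for all large $N$, $y$ can be steered to $y'$ in $N$ steps whenever $\|y\|_N,\|y'\|_N\le c$.
\end{Lemma}

{\bf Proof.} Let $\Lambda y:=(z_{ij}(y)/N^j)_{i,j}$ and $M_s:=N\Lambda A^sB$ for $0\le s<N$. By \eqref{jordan}, row $(i,j)$ of $M_s$ is
$$
\l_i^{s-j+1}\frac{(s/N)^{j-1}}{(j-1)!}\,b_i+O(1/N).
$$
Put $Q_N:=\frac1N\sum_sM_sM_s^*$. Summation by parts shows that the entries linking distinct eigenvalues tend to zero. The part belonging to one eigenvalue $\l$ tends to the Gram matrix in $L^2(0,1)$ of the functions $r\mapsto\l^{1-j}r^{j-1}b_i/(j-1)!$. These are linearly independent, so $Q_N^{-1}$ is bounded for large $N$.

Let $d:=y'-A^Ny$. By \eqref{jordan}, $\|d\|_N\le Cc$. The controls
$$
u(N-1-s):={\rm Re}\,(M_s^*Q_N^{-1}\Lambda d)
$$
satisfy $\sum_sA^sBu(N-1-s)=d$ and $|u|\le Cc$. They lie in $U$ if $c$ is small. \hf

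\begin{Lemma}\label{L-LK}
Let $k$ be the smallest size of a Jordan block. Processes of length $S\to\infty$ and radius $R=o(S^k)$ satisfy $\max_t\|y(t)\|_S\to0$.
\end{Lemma}

{\bf Proof.} Fix a Jordan block of size $l\ge k$ and omit its index. Fix $\eta\in(0,1/(2l))$ and put $H=\lfloor\eta S\rfloor$. For a given $t$, choose a sign such that $t\pm lH\in[0,S]$, and consider the polynomial
$$
p(s):=\l^{-s}z_l(A^sy(t))=\sum_{r<l}\binom sr\l^{-r}z_{l-r}(y(t)).
$$
The difference $y(t+s)-A^sy(t)$ is a sum of $|s|$ terms $\pm A^qBu$ with $|q|\le|s|$, so its coordinate $z_l$ is $O(|s|^l)$. Hence $|p(\pm qH)|\le C(R+H^l)$ for $q=0,\dots,l-1$.

By interpolation, the coefficient of $s^q$ in $p$ has modulus at most $C(R+H^l)H^{-q}$. The coefficient of $\binom sr$ is a fixed linear combination of those with $q\ge r$. Therefore
$$
|z_j(y(t))|\le C(R+H^l)H^{j-l},\qquad 1\le j\le l,
$$
with $C$ independent of $t$ and $\eta$. As $R=o(S^l)$, we get $\limsup\max_t|z_j(y(t))|/S^j\le C\eta$. Let $\eta\to0$. \hf

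\begin{Theorem}\label{Th-contr}
Let $(A,B)$ be controllable, let $0\in{\rm int}\,U$, and let $A$ have an eigenvalue of modulus one. Let $k$ be the smallest size of a Jordan block with such an eigenvalue.

{\rm (a)} Processes of radius $o(S^k)$ have closable neutral parts. Consequently, $\rho$ is safe if $\liminf\rho(S)/S^k=0$.

{\rm (b)} If $\liminf\rho(S)/S^k>0$, then $\rho$ is strongly unsafe.
\end{Theorem}

{\bf Proof.} (a) Work in the neutral subsystem, which is controllable. For $N\le S$ we have $\|y\|_N\le(S/N)^m\|y\|_S$. By Lemma \ref{L-LK}, we can choose $N\to\infty$ with $N=o(S)$ so that $\|y(0)\|_N$ and $\|y(S)\|_N$ tend to zero. Lemma \ref{L-steer} closes the process in $N$ extra steps. Safety follows from Lemma \ref{L-lift}.

(b) Let Jordan block $i$ have size $k$ and eigenvalue $\l$ with $|\l|=1$. We excite this block without causing growth in the others. Choose $\zeta\in\mathbb C^n$ with $b_i\zeta=\l$ and $b_{i'}\zeta=0$ for all other blocks with eigenvalue $\l$.

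Write $B\zeta=d+d'$, where $d$ is the component in block $i$. On another block with eigenvalue $\l$, the range of $\l I-A$ is $\{z_{i'1}=0\}$. On blocks with other eigenvalues, $\l I-A$ is invertible. Hence $d'=(\l I-A)\xi$ for some $\xi$ with no component in block $i$. The sequence
$$
\hat y(t):=\l^t\xi+\sum_{s=0}^{t-1}\l^sA^{t-1-s}d
$$
solves the state equation with complex input $\l^t\zeta$, and $|\hat y(t)|\le C(1+t)^k$. For small $\ve>0$, the pair $y(t)=\ve\,{\rm Re}\,\hat y(t)$, $u(t)=\ve\,{\rm Re}(\l^t\zeta)$ is admissible. Fix such an $\ve$ with $C\ve<\liminf\rho(S)/S^k$.

Write $z=z_{i1}$. Then $z(\hat y(t))=t\l^t$. If $\l$ is not real, $z$ vanishes on the generalized eigenspace of $\bar\l$. So, whether or not $\l$ is real,
$$
z(y(t))=\beta t\l^t+\kappa\bar\l^t\qquad\hbox{for some }\beta>0,\ \kappa\in\mathbb C.
$$
Define the Lipschitz function
$$
\ph(y):=\Big|z(y)-\kappa\,\frac{\overline{z(y)}}{\max\{1,|z(y)|\}}\Big| .
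$$
It differs from $|z|$ by at most $|\kappa|$, so $\Delta\ph$ is bounded. Also $\ph(y(t))=\beta t+O(1/t)$.

The bounded Lipschitz cost $g:=\max\{0,\beta/2-\Delta\ph\}$ therefore vanishes along the process from some time $t_0$ on, while $g^*\ge\beta/2$ by Lemma \ref{L-cob}. For large $S$, the part of the process on $[t_0,t_0+S]$ has radius at most $\rho(S)$. \hf

If there is no eigenvalue on the unit circle, the critical growth is exponential and controllability plays no role.

\begin{Proposition}
Suppose that $A$ has no eigenvalue of modulus one. Let $a$ and $b$ be the least values of $\big|\log|\l|\big|$ over the eigenvalues inside and outside the unit circle, respectively, with $\min\emptyset=\infty$. Put $c_*:=(1/a+1/b)^{-1}$. The rate $e^{cS}$ is safe for $0<c<c_*$ and strongly unsafe for $c>c_*$.
\end{Proposition}

{\bf Proof.} Let $c<c_*$. Choose positive $a'<a$ and $b'<b$ with $\mu:=1-c/a'-c/b'>0$. The two estimates \eqref{hyp} hold with $\theta=e^{-a'}$ and $\theta=e^{-b'}$, respectively. So the block $cS/a'\le t\le S-cS/b'$ of $P_S$ has bounded radius, and by Lemma \ref{L-lift} its mean cost is at least $g^*-o(1)$. The two outer blocks have mean costs at least $v^*-o(1)$. Thus $v^*\ge\mu g^*+(1-\mu)v^*$, which gives $v^*\ge g^*$.

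Let $c>c'>c_*$. Each $\g\in W$ is the one-time distribution of a stationary random process satisfying \eqref{sys}. For it, $y^-(t)=A^ty^-(0)+O(1)$ and $y^+(0)=A^{-t}y^+(t)+O(1)$, where the first terms tend to zero in probability. Hence there is one ball $D$ such that all $\g\in W$ are supported on $D\times U$. The cost $g=\max\{0,1-{\rm dist}(y,D)\}$ has $g^*=1$.

Using real parts of eigenvectors for the eigenvalues defining $a$ and $b$, we obtain a process with zero control and
$$
|y(t)|\asymp e^{c'S-at}+e^{c'S-b(S-t)},
$$
where a term is omitted if the corresponding eigenvalue is absent. Its radius is $O(e^{c'S})$. At each $t\in[0,S]$, one of the exponents is at least $(c'-c_*)S$, so its cost is zero for large $S$. \hf

\section{The Case when $A$ is the Identity}\label{S-int}

Let $A=I$ and $K:=BU$. Let $F$ be the face of $K$ whose relative interior contains $0$, let $X:={\rm span}\,F$, and let $\Pi$ be the orthogonal projection onto $X^\perp$. Then $K\cap X=F$. Define
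$$
\chi(s):=\max\{|w|:\ w,w'\in\Pi K,\ |w+w'|\le s\},\qquad s\ge0.
$$
This is the length of the longest step transversal to $X$ that one further step can undo up to an error $s$.

If $v,v'\in K$ and $\Pi v+\Pi v'=0$, then $(v+v')/2\in F$, and so $v,v'\in F$. Thus $\chi(0)=0$, and $\chi(s)\to0$ as $s\to0$ by compactness. The function $\chi$ is nondecreasing, and $\chi(s)/s$ is nonincreasing because $\Pi K$ is convex and contains $0$. Hence $\chi$ is continuous.

If $F\ne K$, taking $w'=0$ gives $\chi(s)\ge s$ for small $s$. In that case the equation
\begin{equation}\label{crit}
R\,\chi(R/S)=1
\end{equation}
has a unique root $R_*=R_*(S)$. It satisfies $R_*\to\infty$ and $R_*\le\sqrt S$ for large $S$.

\begin{Lemma}\label{L-chi}
Every random vector $\xi$ in $\Pi K$ satisfies ${\rm E}|\xi|\le2m\,\chi(|{\rm E}\xi|)$.
\end{Lemma}

{\bf Proof.} Fix a coordinate $i$. The vectors $w={\rm E}[\xi1_{\xi_i\ge0}]$ and $w'={\rm E}[\xi1_{\xi_i<0}]$ belong to $\Pi K$ and sum to ${\rm E}\xi$. So ${\rm E}|\xi_i|=w_i-w_i'\le2\chi(|{\rm E}\xi|)$. Sum over $i$. \hf

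For $\g\in W$, Lemma \ref{L-cob} gives $\int Bu\,d\g=0$. Lemma \ref{L-chi} then gives $\Pi Bu=0$ almost everywhere. Applying Lemma \ref{L-cob} to $\ph(y)=h(\Pi y)\cdot y$, we obtain
\begin{equation}\label{orth}
\int h(\Pi y)\cdot Bu\,d\g=0\qquad\hbox{for every bounded continuous }h:X^\perp\to X.
\end{equation}

\begin{Proposition}\label{P-int}
Processes of length $S\to\infty$ and radius $R$ are closable in each of the following cases:

{\rm (a)} $F=K$ or $F=\{0\}$, and $R=o(S)$;

{\rm (b)} $\{0\}\ne F\ne K$, and $R=o(R_*(S))$.
\end{Proposition}

{\bf Proof.} Put $U':=\{u\in U:\Pi Bu=0\}$. Then $BU'=F$ contains a ball of $X$ about the origin. If $F=K$, apply Lemma \ref{L-close} with $y_*=y(0)$.

Otherwise, Lemma \ref{L-chi} gives
$$
\frac1S\sum_{t<S}|\Pi Bu(t)|\le\mu:=2m\,\chi(2R/S).
$$
Choose integers $L\to\infty$ with $L=o(S)$ and $L\mu\to0$, and in case (b) also with $R=o(L)$. In case (a) this is possible because $\mu\to0$. In case (b), \eqref{crit} gives $\mu\le2m/R_*$ for large $S$, and $L=\lceil\sqrt{(R+1)R_*}\,\rceil$ works.

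Divide the process into blocks of length $L$. By Markov's inequality, the blocks on which $\sum|\Pi Bu(t)|\le\sqrt{L\mu}$ cover all but $o(S)$ steps. On such a block, the states are within $o(1)$ of $y_*+X$, where $y_*$ is its first state. By compactness of $U$, the controls are within $o(1)$ of $U'$. Lemma \ref{L-close} and the block principle finish the proof. \hf

\begin{Theorem}\label{Th-int}
Let $A=I$ and $K\ne\{0\}$.

{\rm (a)} If $F=K$ or $F=\{0\}$, then $\rho$ is safe when $\liminf\rho(S)/S=0$ and strongly unsafe otherwise.

{\rm (b)} If $\{0\}\ne F\ne K$, then $\rho$ is safe when $\liminf\rho/R_*=0$ and unsafe when $\rho/R_*\to\infty$.

{\rm (c)} If $F\ne K$ and $\dim F\ge2$, then $\rho$ is strongly unsafe whenever $\liminf\rho/R_*>0$.
\end{Theorem}

{\bf Proof.} The safety statements follow from Proposition \ref{P-int} and Lemma \ref{L-lift}. For the rest of (a), take a small nonzero $v\in K$, the trajectory $y(t)=tv$, and $g=|Bu-v|$. Since $\int Bu\,d\g=0$ on $W$, we have $g^*\ge|v|$.

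For (b) and (c), the cost will prescribe a velocity along $X$ that depends on $\Pi y$. By \eqref{orth}, a stationary measure cannot follow this prescription. A process can follow it and stay in a small ball by varying $\Pi y$ slowly.

\smallskip
{\em Step 1: the transversal motion.} There is $\kappa\in(0,1)$ such that
\begin{equation}\label{prod}
x+\kappa w\in K\qquad\hbox{whenever }x\in X,\ |x|\le\kappa,\ w\in\Pi K.
\end{equation}
Indeed, if $w=\Pi v$ with $v\in K$, then $x+\kappa w=\kappa v+(1-\kappa)f$, where $f=(x-\kappa(v-w))/(1-\kappa)$ belongs to $F$ for small $\kappa$.

Fix an orthonormal basis $(e_i)$ of $X^\perp$ and put $\Phi(w):=\max_i|w_i|$. Given a large $S$, set $s=R_*/S$. By \eqref{crit}, there are $w,w'\in\Pi K$ with $|w+w'|\le s$ and $|w'|\le|w|=1/R_*$. Some coordinate satisfies $|w_i|\ge1/(\sqrt mR_*)$. Reversing $e_i$ does not affect $\Phi$, so assume $w_i>0$. Put
$$
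a:=w/w_i,\qquad a':=\begin{cases}a,&s\ge w_i/2,\\ w'/|w'_i|,&s<w_i/2.\end{cases}
$$
In the second case, $w_i'<-w_i/2$ and $\big||w_i'|-w_i\big|\le s$. In both cases,
$$
a_i=1,\qquad a_i'=\pm1,\qquad |a|,|a'|\le2\sqrt m,\qquad |a+a'|\le Cs/w_i\le CR_*^2/S.
$$
With $\tau:=\lceil2\sqrt mR_*/\kappa\rceil$, both $a/\tau$ and $a'/\tau$ lie in $\kappa\Pi K$.

A {\em shift} consists of $\tau$ steps with the same increment of $\Pi y$. This increment is $a/\tau$ in odd-numbered shifts and $a'/\tau$ in even-numbered ones. Our processes change $\Pi y$ only during shifts. By \eqref{prod}, the increment along $X$ can at the same time be any vector of norm at most $\kappa$.

At most $S/\tau+1$ shifts begin before time $S$. Grouping them in pairs shows that $\Pi y$ stays within $C_1R_*$ of its initial value, with $C_1$ independent of $S$. Start at $y(0)=\nu e_i$, where $\nu=\lceil2C_1R_*\rceil$. Then $\Phi(\Pi y(t))$ always equals the $i$-th coordinate of $\Pi y(t)$. Each shift therefore moves $\Phi$ from an integer to an adjacent integer in $\tau$ equal steps.

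\smallskip
{\em Step 2: proof of {\rm (c)}.} Take orthonormal $e,e'\in X$ and put
$$
h(w):=\cos(2\pi\Phi(w))\,e+\sin(2\pi\Phi(w))\,e'.
$$
Perform shifts without pause, with increment $\kappa h(\Pi y(t))$ along $X$. These increments sum to zero over each shift, so the radius is at most $CR_*$.

Multiply the process by a fixed $\ve\in(0,1]$ with $C\ve<\liminf\rho/R_*$. It remains admissible, and the bounded Lipschitz cost
$$
g(y,u):=|(I-\Pi)Bu-\ve\kappa h(\Pi y/\ve)|
$$
vanishes along it. This cost does not depend on $S$. Since $|h|=1$, we have $g\ge\ve\kappa-h(\Pi y/\ve)\cdot Bu$, and \eqref{orth} gives $g^*\ge\ve\kappa$.

\smallskip
{\em Step 3: completion of {\rm (b)}.} Take a unit vector $e\in X$ and put
$$
h(w):=\cos(\pi\Phi(w))\,e,\qquad g(y,u):=\max\{0,\kappa-h(\Pi y)\cdot Bu\}.
$$
By \eqref{orth}, $g^*\ge\kappa$. Before each shift, make a run of $N=\lceil\sqrt{\rho R_*}\,\rceil$ steps with $Bu=\kappa h(\Pi y)=\pm\kappa e$. During shifts, do not move along $X$.

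Successive runs have opposite directions, so the radius is $O(N+R_*)=o(\rho)$. The cost is zero on runs and $\kappa$ on shifts, so the mean cost is at most $\kappa\tau/N\to0$. Hence (A$_\rho$) holds and $v^*=0<g^*$. \hf

When $\dim F=1$ and $F\ne K$, the theorem leaves open the rates with $0<\liminf\rho/R_*<\infty$.

\medskip
{\bf Example.} In $\R^3$, let $A=B=I$ and $U=\{u:|u_1|\le1,\ |u_2|^p\le u_3\le1\}$ with $p\ge1$. Here $X$ is the first coordinate axis. If $|w+w'|\le s$, then $w_3\le s$ and $|w_2|\le s^{1/p}$. The pairs $(w_2,w_3)=(\pm r,r^p)$ attain this order, so $\chi(s)\asymp s^{1/p}$ and
$$
R_*(S)\asymp S^{1/(p+1)}.
$$
If the constraint $|u_2|^p\le u_3$ is replaced by $|u_2|\le1/2$ and $e^{-1/|u_2|}\le u_3$, the same computation gives $R_*(S)\asymp\log S$.

\section{Rates that are Safe for All Systems in a Given Dimension}\label{S-dim}

\subsection{The Case when $m\le2$}

\begin{Proposition}\label{P-low}
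If $m=1$ and $\rho=o(S)$, or if $m=2$ and $\rho=o(\sqrt S)$, then $\rho$ is safe for every system \eqref{sys}.
\end{Proposition}

{\bf Proof.} Let $P_S$ be given by (A$_\rho$), with radius $R$. The hypothesis on $R$ is unaffected by linear changes of coordinates and by subtracting an equilibrium pair $(y_e,u_e)$. If $u_e$ lies in the relative interior of $U$, we also restrict the control space to ${\rm span}(U-u_e)$, so that the origin becomes interior. When $A$ has no eigenvalue of modulus one, Lemma \ref{L-lift} applies directly. Two cases remain.

\smallskip
{\em Case 1: $m=2$, and the eigenvalues are nonreal and of modulus one.} Since $I-A$ is invertible, we may assume $0\in{\rm int}\,U$. If $B\ne0$, the system is controllable, because $A$ has no real invariant line. Theorem \ref{Th-contr} then applies.

If $B=0$, the dynamics is $z\mapsto e^{2\pi i\omega}z$ on $\mathbb C$. For rational $\omega$, the process $P_S$ is closed whenever $S\omega$ is an integer, so $J(P_S)\ge g^*$ for these $S$.

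For irrational $\omega$ we use the Denjoy--Koksma argument. Take $S=q$, where $p/q$ is reduced and $|\omega-p/q|<q^{-2}$. The points $z(0),\dots,z(q-1)$ are within $2\pi R/q=o(1)$ of the $q$ distinct vertices of a regular polygon inscribed in $\{|z|=R\}$, whose sides also have length $o(1)$. The function $\min_ug(z,u)$ is uniformly continuous, so $J(P_q)$ is at least its mean over this circle, minus $o(1)$. That mean is at least $g^*$, because the uniform measure on the circle and a Borel selection of minimizing controls define an element of $W$.

\smallskip
{\em Case 2: the eigenvalues of modulus one are real.} By Lemma \ref{L-lift}, it suffices to show that the neutral parts are closable for even $S$. Grouping steps in pairs gives a system with matrix $A^2$ and control set $U\times U$. Closability of the grouped processes implies that of the original ones. We may thus assume that all eigenvalues of the neutral subsystem equal $1$.

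If its matrix is the identity, use Proposition \ref{P-int}. The case $\{0\}\ne F\ne K$ arises only in the plane. There $\Pi K$ is a segment with endpoint $0$, so $\chi(s)=s$ for small $s$ and $R_*=\sqrt S$ for large $S$.

Otherwise, in suitable coordinates,
$$
x(t+1)=x(t)+w(t)+a(u(t)),\qquad w(t+1)=w(t)+b(u(t)),
$$
with linear $a$ and $b$. If $b$ takes both signs on $U$, it vanishes at a relative interior point $u_e$. After subtracting the equilibrium $((0,-a(u_e)),u_e)$, Theorem \ref{Th-contr}(a) applies.

So, replacing $(x,w)$ by $(-x,-w)$ if necessary, assume $b\ge0$ on $U$. Then $\sum_tb(u(t))\le2R=o(\sqrt S)$. Divide the process into blocks of length $L=\lfloor\sqrt S\rfloor$. After discarding $o(S)$ steps, the sum of $b(u(t))$ over each block is uniformly $o(1)$. By the block principle, it is enough to show that every sequence of such blocks has a closable subsequence.

Put $U'=\{u\in U:b(u)=0\}$. Let $w_0$ be the first value of $w$ in the block, and let $u'(t)\in U'$ be nearest to $u(t)$. Uniformly on the block, $u(t)-u'(t)=o(1)$ and
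\begin{equation}\label{shear}
x(t+1)-x(t)=w_0+a(u'(t))+o(1).
\end{equation}
The left side has mean $O(R/L)=o(1)$. So along a subsequence $w_0\to w_*$, where $-w_*$ belongs to the interval $a(U')$. If it is an interior point, apply Lemma \ref{L-close} with $X$ the $x$-axis and $y_*=(0,w_*)$.

If it is an endpoint, $w_*+a(u)$ has constant sign on $U'$. By \eqref{shear}, the mean of
$$
|w_*+a(u'(t))|+|x(t+1)-x(t)|
$$
then tends to zero. Subdivide into blocks whose length tends to infinity slowly enough. After discarding $o(L)$ steps, the sum of this expression over each smaller block is uniformly $o(1)$. To a smaller block starting at $t_0$, apply Lemma \ref{L-close} with $X=\{0\}$, $y_*=(x(t_0),w_*)$ and the control set $\{u\in U':a(u)=-w_*\}$. The block principle completes the proof. \hf

\subsection{The Case when $m\ge3$}

\begin{Proposition}\label{P-3}
Let $m\ge3$ and $M\ge2$. There are an orthogonal matrix $A$ and a $1$-Lipschitz cost $g=g(y)$ with values in $[0,1]$ that have the following property. For every rate $\rho$ there is a compact convex set $U\ni0$ with nonempty interior such that, with $B=I$,

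{\rm (a)} for all large $S$, some process of length $S$ and radius at most $\rho(S)$ has zero cost;

{\rm (b)} $g^*\ge1-1/(2M)$.
\end{Proposition}

{\bf Proof.} It suffices to treat $m=3$, since we can append coordinates with $y_l(t+1)=y_l(t)+u_l(t)$, $|u_l|\le1$. Fix an irrational $\omega$ and consider on $\mathbb C\times\R$ the system
$$
z(t+1)=e^{2\pi i\omega}z(t)+b(t),\qquad w(t+1)=w(t)+a(t).
$$
Choose reduced fractions $p_j/q_j$ with $|\omega-p_j/q_j|<q_j^{-2}$ and $2\pi M<q_1<q_2<\cdots$. Put
$$
Z_j:=\{Mq_je^{2\pi il/q_j}:0\le l<q_j\},\qquad
g:=\min\Big\{1,{\rm dist}\Big(z,\bigcup_jZ_j\Big)\Big\}.
$$
Given $\rho$, choose positive integers $S_1<S_2<\cdots$ such that $\rho(S)\ge Mq_j+1$ for $S\ge S_j$. With $\beta_j:=2\pi M/q_j<1$, define
$$
\phi(r):=\sum_{l\ge1}\frac{\max\{0,r-\beta_l\}}{2^lS_l},\qquad
U:=\{(b,a):|b|\le1,\ \phi(|b|)\le a\le1\}.
$$
The function $\phi$ is convex and nondecreasing, $\phi(0)=0$, and $0<\phi<1$ on $(0,1]$. Moreover, $\phi(\beta_j)\le1/S_{j+1}$.

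(a) For $S_j\le S<S_{j+1}$, take
$$
z(t)=Mq_je^{2\pi itp_j/q_j},\qquad w(t)=t\phi(\beta_j).
$$
The required controls satisfy $|b(t)|\le\beta_j$ and $a(t)=\phi(\beta_j)$, so they lie in $U$. The cost is zero, and the radius is at most $Mq_j+1$.

(b) For $\g\in W$, Lemma \ref{L-cob} gives $\int a\,d\g=0$. Hence $a=0$ and $b=0$ almost everywhere. The distribution of $z$ is then invariant under an irrational rotation, and so under all rotations.

A circle centered at the origin is at distance less than $1$ from at most one $Z_j$. The unit discs about the points of $Z_j$ subtend a total angle $2q_j\arcsin(1/(Mq_j))\le\pi/M$. Thus $g=1$ on a proportion at least $1-1/(2M)$ of every such circle. \hf

We can now state the result for all dimensions.

\begin{Theorem}\label{Th-dim}
{\rm (a)} For $m=1$, every rate $o(S)$ is safe for all systems \eqref{sys}. There is a system for which $cS$ is strongly unsafe for every $c>0$.

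{\rm (b)} For $m=2$, every rate $o(\sqrt S)$ is safe for all systems \eqref{sys}. There is a system for which $c\sqrt S$ is strongly unsafe for every $c>0$.

{\rm (c)} For $m\ge3$, every rate is strongly unsafe for some system with $A$ orthogonal and $B=I$.
\end{Theorem}

{\bf Proof.} In view of Propositions \ref{P-low} and \ref{P-3} and Theorem \ref{Th-int}(a), only the planar example is missing. Take $A=B=I$, $U=[-1,1]\times[0,1]$, $\ve=\min\{1,c/3\}$ and
$$
g:=\max\{0,\ve-u_1\cos(\pi y_2/\ve)\}.
$$
By \eqref{orth}, $g^*\ge\ve$. Start at the origin and use $u_1=\ve\cos(\pi y_2/\ve)$. Take $u_2=\ve$ at every $\lceil\sqrt S\rceil$-th step and $u_2=0$ otherwise. The cost is zero. Each increase of $y_2$ reverses the horizontal motion, so the radius is at most $3\ve\sqrt S$. \hf

In Proposition \ref{P-3}, the growth bound applies to one optimal process of each finite-horizon problem. In $\R^4$ it can be imposed on all optimal processes of both problems in (A1), for all time.

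We use Khintchine's theorem on singular vectors \cite[Theorem 1]{Mo}. If $\psi$ is positive, continuous and decreases to zero, then there is $\omega\in\R^2$, with $1,\omega_1,\omega_2$ rationally independent, such that for all large $j$ some $k^j\in\mathbb Z^2$ satisfies
\begin{equation}\label{Kh}
0<|k^j|_\infty<j,\qquad {\rm dist}(k^j\cdot\omega,\mathbb Z)<\psi(j).
\end{equation}
Such vectors are a known source of badly behaved ergodic sums on tori; see \cite[Section 11]{Mo}.

\begin{Proposition}\label{P-4}
For every rate $\rho$ there are an orthogonal $4\times4$ matrix $A$ and a bounded Lipschitz cost $g(y)$ such that, with $B=0$,

{\rm (a)} $v^*\le-1$ and $g^*=0$;

{\rm (b)} for all large $S$ and all $\a\in(0,1-1/S]$, the functions $V(S,\cdot)$ and $V_\a(\cdot)$ attain their minima, and all minimizing trajectories stay forever in the ball of radius $\rho(S)$.
\end{Proposition}

{\bf Proof.} Choose $S_1<S_2<\cdots$ with $\rho(S)\ge2j+1$ for $S\ge S_j$. Choose $\psi$ with $\psi(j)\le1/(100j^2S_{j+1})$, and let \eqref{Kh} hold for $j\ge j_0$. On $\mathbb C^2$, put $A={\rm diag}(e^{2\pi i\omega_1},e^{2\pi i\omega_2})$ and
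$$
\theta_j(z):=\max\big\{0,1-2\big||z_1|-j\big|-2\big||z_2|-j\big|\big\},
$$
$$
g(z):=-\sum_{j\ge j_0}\Big(1+\frac1j\Big)\theta_j(z)\cos(k_1^j\arg z_1+k_2^j\arg z_2).
$$
The supports of the $\theta_j$ are compact, disjoint and invariant. On the $j$-th support, the gradients of $\arg z_1$ and $\arg z_2$ have norm at most $2/j$, so $g$ is Lipschitz. By Kronecker's theorem, every invariant probability measure is invariant under all rotations of $z_1$ and $z_2$ separately. Hence $g^*=0$.

Let $j\ge j_0$ and $S_j\le S<S_{j+1}$. The trajectory from $(j,j)$ has cost at most $-1-1/j+4\pi t\psi(j)$ at time $t$. Under either criterion in (b), the weighted mean of $t$ is at most $S$. Both values at $(j,j)$ are therefore less than $-1-1/(j+1)$, which proves $v^*\le-1$.

Outside the union of the supports of $\theta_{j_0},\dots,\theta_j$ we have $g\ge-1-1/(j+1)$, and trajectories starting there remain there. Both value functions are continuous, so they attain their minima, and only in this compact union. It lies in the ball of radius $2j+1\le\rho(S)$. \hf

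{\bf Remark.} The system in Theorem \ref{Th-dim}(c) must depend on $\rho$, because each fixed system has a safe rate. Indeed, for fixed $R$, weak compactness shows that the occupational measures of processes of radius at most $R$ approach $W$ uniformly in the bounded Lipschitz metric as $S\to\infty$. This persists if $R$ increases slowly enough with $S$, and $g$ is a uniform limit of bounded Lipschitz functions.

\medskip
{\bf Example.} Uniform continuity cannot be dropped, even for $m=1$. Take $y(t+1)=y(t)+u(t)$ with $U=[0,1]$. Given $\rho$, choose $S_1<S_2<\cdots$ with $\rho(S)\ge j+1$ for $S\ge S_j$, and a continuous $\delta:\R\to(0,1]$ with $\delta\le1/S_{j+1}$ on $[j,\infty)$. The bounded continuous cost $g=\max\{0,1-u/\delta(y)\}$ has $g^*=1$, since $u=0$ almost everywhere for each $\g\in W$. Yet for $S_j\le S<S_{j+1}$, the feedback $u=\delta(y)$ started at $y=j$ has zero cost and radius at most $\rho(S)$.

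\end{document}
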